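# The fastest rates of quantile estimation in frequency domain for sinusoid models with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2016) estimated quantiles of the spectral distribution function at the rate $n^{-1/2}$. We determine how far this rate can be improved when the noise is Gaussian with an atomless, possibly singular, spectral measure and the quantile is not the frequency of a sinusoid. Let $1/2\le\gamma<1$ and let $b_n\ge1$ be nondecreasing. For some such process, the periodogram quantile converges at the rate $n^{-\gamma}/b_n$ on a set of levels of positive $(2-2\gamma)$-dimensional Hausdorff measure if and only if $\sum \log b_n/(n\log^2n)<\infty$. In particular, the rate $n^{-1/2-(\log\log n)^{-2}}$ can hold at almost every level, whereas $n^{-1/2-(\log\log n)^{-1}}$ can hold only on a null set. The lower bound also covers smoothing by nonnegative windows. It extends to all estimators whose rate is locally uniform, provided that the spectral mass of each interval is at least a constant times a fixed power of its length.

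## 1. Introduction

The accuracy of a sample quantile depends on how much mass lies near the true quantile. For independent observations, a positive density gives the rate $n^{-1/2}$, and a more concentrated distribution gives a faster rate (see [15, 10]). For Cantor distributions of small dimension, any prescribed polynomial rate can hold at almost every level.

Liu [12] carried quantile estimation over to the spectral distribution function of a stationary process. That paper minimizes the check function against the raw or the smoothed periodogram and derives a test for sinusoid models. Its limit theorems have the normalization $\sqrt n$ and assume a spectral density near the quantile. The estimators, however, make sense for every spectrum. We ask whether a concentrated spectrum can make them faster, as it does for independent observations.

One source of faster rates is classical: the frequency of a sinusoid can be estimated at the rate $n^{-3/2}$ [17, 5]. We set aside the levels whose quantile is such a frequency. For the continuous part of the spectrum, Ibragimov [7] developed the root-$n$ theory of the integrated periodogram, Hasminskii and Ibragimov [6] gave efficiency bounds, and Rosenblatt [14] obtained slower non-Gaussian limits for quadratic forms under long memory. Sample autocovariances of mixed spectra are studied in [11] and by Elvander and Karlsson [3], who express the variance as a double integral of the Fejér kernel. In these works the continuous part has a density. We know of no earlier bound on the rate of spectral quantiles that covers singular continuous spectra.

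We show that for Gaussian noise the answer differs sharply from the independent case. Concentrating the spectrum makes the distribution function steeper. It also leaves fewer effectively independent periodogram ordinates, so that the distribution function is estimated less accurately. At almost every level, the loss cancels the gain in the exponent of $n$. The cancellation is not exact, and an integral test describes the improvement that remains possible. The same test governs the exceptional levels with rate $n^{-\gamma}$, whose Hausdorff dimension is at most $2-2\gamma$. No argument at a single sample size can prove these bounds, because along a subsequence the rate can be arbitrarily close to $1/n$ at almost every level.

Several of our tools are borrowed. The link between averaged squared Fourier coefficients and the small-scale concentration of a measure appears in [16, 9]. Our covering argument is the usual upper bound of multifractal analysis [1], applied through the inverse distribution function as in [13]. One of the examples is in the spirit of the saturating functions of [8]. We also use Le Cam's two-point method and the Carbery–Wright inequality [2]. The new steps are a comparison across sample sizes, which produces the integral test, and the constructions that match it.

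We use the following notation: $\mathcal H^d$ is $d$-dimensional Hausdorff measure; $*$ is convolution; $\operatorname{dist}$ is distance on the circle $\mathbb R/2\pi\mathbb Z$; $\mathbb 1$ is an indicator function; $z'$ is the transpose of a vector $z$; $A$ and $c$ are positive constants that may change from line to line and do not depend on the sample size or the scale.

## 2. Preliminaries

We observe $Y_1,\dots,Y_n$ from the sinusoid model
$$Y_t=\sum_{j=1}^J R_j\cos(\omega_jt+\phi_j)+X_t. \tag{2.1}$$
Here $J\ge0$, $R_j\neq0$ and $\omega_j\in(0,\pi)$ are fixed. The phases are independent, uniform on $(-\pi,\pi)$, and independent of $\{X_t\}$.

**Assumption 1.** $\{X_t\}$ is a zero mean stationary Gaussian process with $\operatorname{Cov}(X_s,X_t)=\int_0^\pi\cos((s-t)\omega)\,\mu(d\omega)$, where $\mu$ is a finite nonzero measure without atoms.

These are exactly the nonzero ergodic zero mean stationary Gaussian processes. We use the one-sided spectral distribution function and its quantiles,
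$$F(x)=\mu[0,x]+\frac12\sum_{j:\,\omega_j\le x}R_j^2,\qquad \lambda_p=\inf\{x:F(x)\ge pF(\pi)\}.$$
By symmetry, our level $p$ is the level $(1+p)/2$ of [12]. We write $F_\nu$, $\lambda_p(\nu)$ and $P_\nu$ when $\mu$ is replaced by $\nu$ and the sinusoids are kept. The levels of interest are
$$\mathcal L=\{p\in(0,1):\lambda_p\notin\{\omega_1,\dots,\omega_J\}\}.$$
For $p\in\mathcal L$ we have $0<\lambda_p<\pi$ and $F(\lambda_p)=pF(\pi)$. If $J=0$, then $\mathcal L=(0,1)$.

Let $I_n(\omega)=(2\pi n)^{-1}|\sum_{t=1}^nY_te^{-it\omega}|^2$ be the periodogram, and let $W_n$ be a nonrandom sequence of spectral windows.

**Assumption 2.** Either every $W_n$ is the unit mass at $0$, or the $W_n$ are even probability densities on the circle with $\sup_{\epsilon\le|\omega|\le\pi}W_n(\omega)\to0$ for every $\epsilon>0$.

This includes the Bartlett window used in [12], with any truncation point tending to infinity. Put
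$$\hat F_n(x)=\int_{-x}^x(W_n*I_n)(\omega)\,d\omega,\qquad \hat\lambda_p^*=\inf\{x\geq 0:\hat F_n(x)\ge p\hat F_n(\pi)\}.$$
This is the minimizer of the check function objective. When $W_n$ is the unit mass, we call it the raw estimator and write $\hat\lambda_p$.

**Assumption 3.** $\delta_n=n^{-\gamma}/b_n$, where $1/2\le\gamma<1$ and $b_n\ge1$ is nondecreasing.

Our results depend on the series
$$\sum_{n\ge2}\frac{\log b_n}{n\log^2n}. \tag{2.2}$$

## 3. Fastest rates of the periodogram quantiles

We begin with the lower bound. It places no condition on $\mu$ beyond the absence of atoms.

**Theorem 3.1.** *Suppose that the model (2.1) satisfies Assumptions 1–3 and that (2.2) diverges. Then*
$$\mathcal H^{2-2\gamma}\{p\in\mathcal L:\hat\lambda_p^*-\lambda_p=O_P(\delta_n)\}=0.$$

The divergence condition cannot be weakened.

**Theorem 3.2.** *Suppose that Assumption 3 holds and that (2.2) converges. Let $J=0$. There are a measure $\mu$ satisfying Assumption 1 and a set $E\subset(0,1)$ with $\mathcal H^{2-2\gamma}(E)>0$ such that*
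$$P_\mu(|\hat\lambda_p-\lambda_p|\le\delta_n)\to1\qquad\text{for every }p\in E.$$
*If $\gamma=1/2$, then $E$ can be taken to have full Lebesgue measure. If $\gamma>1/2$, then $\mu$ can be taken to have a density bounded away from zero.*

For polynomial rates, the two theorems give the exact dimension of the largest possible exceptional set.

**Corollary 3.3.** *Let $1/2<\gamma<1$. Under Assumptions 1 and 2,*
$$\dim_H\{p\in\mathcal L:\hat\lambda_p^*-\lambda_p=O_P(n^{-\gamma})\}\le2-2\gamma.$$
*Equality holds for the raw estimator and some Gaussian process with a spectral density.*

The rates above are required along the whole sequence of sample sizes. The next result shows that this is essential.

**Theorem 3.4.** *Let $e_n\to\infty$ and $J=0$. There are a measure $\mu$ satisfying Assumption 1 and a subsequence of sample sizes along which $P_\mu(|\hat\lambda_p-\lambda_p|\le e_n/n)\to1$ for almost every $p$.*

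## 4. Lower bounds for arbitrary estimators and tests in sinusoid models

A constant estimator is exact at one spectrum, so a bound for all estimators needs some uniformity. We require it only over perturbations that no test can detect.

Call $\nu_n=(1+h_n)\mu$ a *local alternative* if $\sup|h_n|\to0$ and the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $\nu_n$ and $\mu$ tends to zero. The constant sequence $\nu_n=\mu$ is included. An estimator $T_n$ has the rate $\delta_n$ *locally uniformly* at the level $p$ if $T_n-\lambda_p(\nu_n)=O_P(\delta_n)$ under every local alternative.

**Assumption 4.** There are $c,\kappa>0$ such that $\mu(I)\ge c|I|^\kappa$ for every interval $I\subset[0,\pi]$.

This holds whenever $\{X_t\}$ contains an independent white noise of positive variance. It also holds for some purely singular measures.

**Theorem 4.1.** *Suppose that the model (2.1) satisfies Assumptions 1, 3 and 4 and that (2.2) diverges. For every $p\in\mathcal L$ outside an $\mathcal H^{2-2\gamma}$-null set, there is a local alternative with*
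$$\limsup_{n\to\infty}\frac{|\lambda_p(\nu_n)-\lambda_p(\mu)|}{\delta_n}=\infty. \tag{4.1}$$
*Consequently, for every sequence of estimators $T_n$ and every $K>0$,*
$$\limsup_{n\to\infty}\ \max_{\nu\in\{\mu,\nu_n\}}P_\nu(|T_n-\lambda_p(\nu)|>K\delta_n)\ge\frac12. \tag{4.2}$$

Thus no estimator has the rate $\delta_n$ locally uniformly at these levels. Moreover, any test of the hypothesis $\lambda_p=\lambda_p(\mu)$ with asymptotic size $\alpha$ has asymptotic power at most $\alpha$ against the alternatives in (4.1). We make no claim about arbitrary estimators without Assumption 4.

Theorem 4.1 is sharp under its own assumptions.

**Theorem 4.2.** *In Theorem 3.2, $\mu$ and $E$ can be chosen so that Assumption 4 holds and $\hat\lambda_p$ has the rate $\delta_n$ locally uniformly at every $p\in E$.*

## 5. Examples

### 5.1. Rates near $n^{-1/2}$

Table 1 evaluates (2.2) for $\gamma=1/2$. An entry "yes" means that the raw estimator has the rate, locally uniformly and at almost every level, for some Gaussian process. An entry "no" means that Theorems 3.1 and 4.1 exclude the rate at almost every level in $\mathcal L$.

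*Table 1. Attainable and unattainable rates.*

| Rate | Attainable |
|---|---|
| $n^{-1/2}(\log n)^{-s}$, $s>0$ | yes |
| $n^{-1/2}\exp\{-(\log n)^s\}$, $0<s<1$ | yes |
| $n^{-1/2-(\log\log n)^{-s}}$, $s>1$ | yes |
| $n^{-1/2-(\log\log n)^{-s}}$, $0<s\le1$ | no |
| $n^{-1/2-s}$, $s>0$ | no |

### 5.2. Comparison with independent observations

Fix $0<\alpha<1$ and take the measure $\mu$ of Lemma 6.5 below with $N(k)=\lfloor\alpha k\rfloor$. At almost every level and for small $r$, it has mass at least $c\,r^\alpha/\log^2(1/r)$ within distance $r$ on each side of $\lambda_p$.

For an independent sample from the normalized measure, the empirical distribution function has error $O_P(n^{-1/2})$. Hence the sample quantile has the rate $n^{-s}$ for every $s<1/(2\alpha)$ at almost every level.

For the Gaussian process with spectral measure $\mu$, Lemma 6.4 gives the rate $n^{-s}$ for every $s<1/2$ at almost every level. Theorems 3.1 and 4.1 exclude every $s>1/2$. The critical exponent is therefore $1/2$ for all $\alpha$.

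## 6. Proofs of Theorems

The intervals $[kr,(k+1)r)$, $k\in\mathbb Z$, are called $r$-cells. For a finite measure $\rho$ on the line, put
$$\|\rho\|_r^2=\sum_{r\text{-cells }I}\rho(I)^2,\qquad C_\rho(r)=(\rho\otimes\rho)\{(u,v):|u-v|\le r\}.$$
The quantity $\|\cdot\|_r$ satisfies the triangle inequality, and $C_\rho$ is invariant under translation of $\rho$. Comparing neighbouring cells gives
$$\|\rho\|_r^2\le C_\rho(r)\le3\|\rho\|_r^2,\qquad C_\rho(2r)\le5\|\rho\|_r^2. \tag{6.1}$$

Write $C=C_\mu$ and $\sigma_n=C(1/n)^{1/2}$. The function $C$ is nondecreasing, and
$$\lim_{r\to0}C(r)=0,\qquad C(r)\ge cr\quad(0<r\le1). \tag{6.2}$$
The first property holds because $\mu$ has no atoms. The second follows from the Cauchy–Schwarz inequality. Throughout, $d=2-2\gamma$ and $\bar\gamma=(1+\gamma)/2$.

### 6.1. Comparison across sample sizes

**Lemma 6.1.** *Suppose that (2.2) diverges. For at least one of the sequences $\tau_n^2=C(n^{-2})$ and $\tau_n^2=C(1/n)/\log n$,*
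$$\liminf_{n\to\infty}C(\delta_n)\,\tau_n^{-2\gamma}=0.$$

*Proof.* Put $\epsilon=(1-\gamma)/2$. We may replace $b_n$ by $\min(b_n,n^\epsilon)$. This can only increase $C(\delta_n)$, and the series still diverges. Indeed, either only finitely many terms change, or $b_m\ge m^\epsilon$ for infinitely many $m$. In the latter case, the tail of the new series starting at each such $m$ is at least $\epsilon$. Note that divergence implies $b_n\to\infty$.

Suppose that both lower limits are positive. Let $\ell(t)=-\log C(e^{-t})$. By (6.2), $\ell$ is nondecreasing, $\ell(t)\to\infty$, and $\ell(t)\le2t$ for large $t$.

Since $\delta_n\le n^{-\gamma}$, positivity of the first lower limit gives $\ell(\gamma\log n)\le\gamma\ell(2\log n)+A$. Taking $n=\lceil e^{t/\gamma}\rceil$, we obtain $\ell(t)\le\gamma\ell(5t)+A$ for large $t$. As $\ell(t)\to\infty$, this implies $\ell(5t)\ge\gamma^{-1/2}\ell(t)$ for large $t$. Hence there is $\beta>0$ such that
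$$\ell(t)\ge t^\beta\quad\text{for large }t. \tag{6.3}$$

Let $n^-=\lfloor n^\gamma b_n\rfloor$. For large $n$,
$$\gamma(\log n+\log b_n)\le\log n^-\le\bar\gamma\log n. \tag{6.4}$$
Since $C(\delta_n)\le C(1/n^-)$, positivity of the second lower limit and (6.3) give
$$\ell(\log n^-)\le\gamma\ell(\log n)+\gamma\log\log n+A\le\gamma\ell(\log n)\{1+(\log n)^{-\beta/2}\}.$$
Put $a(n)=\ell(\log n)/\log n$. Combining the last display with (6.4), we get
$$1+\frac{\log b_n}{\log n}\le\frac{a(n)}{a(n^-)}\{1+(\log n)^{-\beta/2}\}. \tag{6.5}$$
Fix a large $n_*$ such that (6.4) and (6.5) hold for $n\ge n_*$, and $0<a(n)\le2$ for $n\ge n_*^\gamma$.

Start at any $n_0\ge n_*$, set $n_{i+1}=n_i^-$, and stop at the first index $m$ with $n_m<n_*$. By (6.4), $\log n_i$ decreases at least geometrically, so $\sum_{i<m}(\log n_i)^{-\beta/2}$ is bounded independently of $n_0$. Also $n_*^\gamma\le n_m<n_*$, so $a(n_m)$ is bounded away from zero. Multiplying the inequalities (6.5) therefore yields
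$$\sum_{i<m}\frac{\log b_{n_i}}{\log n_i}\le A,$$
with $A$ independent of $n_0$. On the other hand, monotonicity of $b_n$ and (6.4) give
$$\sum_{n_{i+1}<n\le n_i}\frac{\log b_n}{n\log^2n}\le\frac{\log b_{n_i}}{\log n_{i+1}}\le\frac{\log b_{n_i}}{\gamma\log n_i}.$$
Summing over $i$ and letting $n_0\to\infty$ shows that (2.2) converges, a contradiction. ∎

The next lemma turns this estimate into a statement about levels.

**Lemma 6.2.** *Let $s_n>0$ satisfy $C(\delta_n)s_n^{-2\gamma}\to0$ along an infinite set $\mathcal N$ of integers. Let $\rho_n$ be measures on $[0,\pi]$ with $\|\rho_n\|_{\delta_n}^2\le AC(\delta_n)$. Then the set of $p\in\mathcal L$ for which there is an integer $K\geq1$ such that*
$$\rho_n[\lambda_p-K\delta_n,\lambda_p+K\delta_n]\ge s_n/K\qquad\text{for all }n\in\mathcal N,\ n\ge K, \tag{6.6}$$
*is $\mathcal H^d$-null.*

*Proof.* It suffices to treat a fixed $K$. If (6.6) holds, then one of the $2K+1$ consecutive $\delta_n$-cells centred at the cell of $\lambda_p$ has $\rho_n$-mass at least $s_n/\{K(2K+1)\}$. There are at most $AC(\delta_n)/s_n^2$ cells of this mass. Hence all the quantiles in question lie in a family of $m_n\le AC(\delta_n)/s_n^2$ cells.

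For a cell $I$, the levels $p\in\mathcal L$ with $\lambda_p\in I$ belong to $F(I\setminus\{\omega_1,\dots,\omega_J\})/F(\pi)$. This set is covered by $J+1$ intervals of length at most $\mu(I)/F(\pi)$. Summing over our family and using Hölder's inequality,
$$\sum_I\mu(I)^d\le m_n^{1-d/2}\|\mu\|_{\delta_n}^d\le AC(\delta_n)s_n^{d-2}.$$
Since $d-2=-2\gamma$, the right side tends to zero along $\mathcal N$. ∎

### 6.2. The periodogram quantiles

Let $D_n(u)=\sum_{t=1}^ne^{itu}$, and let $\Phi_n=|D_n|^2/(2\pi n)$ be the Fejér kernel. Let $\tilde\mu$ be the symmetric measure on $[-\pi,\pi]$ whose image under $u\mapsto|u|$ is $\mu$. We repeatedly use $\operatorname{dist}(u,v)\ge\big||u|-|v|\big|$ for $u,v\in[-\pi,\pi]$.

For a bounded even real function $g$, put
$$B_g(u,v)=\frac1{2\pi n}\int_{-\pi}^\pi g(\omega)D_n(u-\omega)\overline{D_n(v-\omega)}\,d\omega.$$
When $J=0$, the formulas for the mean and variance of a Gaussian quadratic form read
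$$E\int gI_n=\int(\Phi_n*g)\,d\tilde\mu,\qquad \operatorname{Var}\int gI_n=2\iint|B_g|^2\,d\tilde\mu\,d\tilde\mu. \tag{6.7}$$
When $J>0$, condition on the phases. The sinusoids then add a constant and a linear form in $X$, and the linear form is uncorrelated with the quadratic form. The conditional variance is therefore at least the variance in (6.7).

We use the following case of [2, Theorem 8]. There is an absolute constant $A$ such that every polynomial $Z$ of degree at most two in a Gaussian vector, with $EZ^2>0$, satisfies
$$P(|Z|\le t)\le A\,t^{1/2}(EZ^2)^{-1/4}\qquad(t>0). \tag{6.8}$$

*Proof of Theorem 3.1.* Both sequences $\tau_n$ in Lemma 6.1 are at most $\sigma_n$ for $n\ge3$. Hence $C(\delta_n)\sigma_n^{-2\gamma}\to0$ along some infinite set $\mathcal N$. Consider the probability measures
$$Q_n(S)=\sigma_n^{-2}(\mu\otimes\mu)\{(u,v):u\in S,\ |u-v|\le1/n\}$$
on $[0,\pi]$. After thinning $\mathcal N$, they converge weakly. Fix a point $u_0$ in the support of the limit. At most one $p\in\mathcal L$ has $\lambda_p=u_0$, and we discard it. Fix any other $p\in\mathcal L$ with $\hat\lambda_p^*-\lambda_p=O_P(\delta_n)$. Below, $n\in\mathcal N$ is large and constants may depend on $p$.

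Put
$$Z_n=\hat F_n(\lambda_p)-p\hat F_n(\pi)=\int g_nI_n,\qquad g_n=W_n*\mathbb 1_{[-\lambda_p,\lambda_p]}-p.$$
We first bound its conditional variance from below. Let $\epsilon=|u_0-\lambda_p|/3$, $U=\{u\in[0,\pi]:|u-u_0|<\epsilon\}$ and $g_0=\mathbb 1(u_0<\lambda_p)-p$. By Assumption 2, $g_n\to g_0$ uniformly within distance $\epsilon$ of $U$. The Cauchy–Schwarz inequality then gives
$$|B_{g_n}(u,v)-g_0B_1(u,v)|^2\le\int\{g_n(\omega)-g_0\}^2\Phi_n(u-\omega)\,d\omega\to0,$$
uniformly in $u\in U$ and in $v$. For $|u-v|\le1/n$ we have $|B_1(u,v)|=|D_n(u-v)|/n\ge\cos(1/2)$. Since $g_0\ne0$ and $\liminf Q_n(U)>0$, it follows that
$$\iint|B_{g_n}|^2\,d\tilde\mu\,d\tilde\mu\ge c\,\sigma_n^2.$$
Applying (6.8) conditionally on the phases, we obtain
$$P(|Z_n|\le t)\le A(t/\sigma_n)^{1/2}. \tag{6.9}$$

Choose $K$ so that $P(|\hat\lambda_p^*-\lambda_p|\le K\delta_n)\ge3/4$ for large $n$. The function $\hat F_n$ is continuous and nondecreasing, and $\hat F_n(\hat\lambda_p^*)=p\hat F_n(\pi)$. On this event, therefore,
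$$|Z_n|\le V_n:=\hat F_n(\lambda_p+K\delta_n)-\hat F_n(\lambda_p-K\delta_n).$$
Markov's inequality gives $P(|Z_n|\le4EV_n)\ge1/2$. By (6.9), $EV_n\ge c\sigma_n$.

Let $\Psi_n=W_n*\Phi_n$, and let $\rho_n$ be the measure on $[0,\pi]$ with density $1+\Psi_n*\tilde\mu$. It does not depend on $p$. The kernel $\Psi_n$ tends to zero uniformly outside every neighbourhood of $0$. Since $p\in\mathcal L$, the contribution of the sinusoids to $E(W_n*I_n)$ is eventually at most $1$ near $\lambda_p$. Hence
$$2\rho_n[\lambda_p-K\delta_n,\lambda_p+K\delta_n]\ge EV_n\ge c\sigma_n.$$

Finally, let $I$ range over the $r$-cells intersected with $[0,\pi]$. By Jensen's inequality,
$$\sum_I\Big(\int_I\Psi_n*\tilde\mu\Big)^2\le\sup_s\sum_I\tilde\mu(I-s)^2\le(\tilde\mu\otimes\tilde\mu)\{\operatorname{dist}(u,v)\le r\}\le C(r).$$
Thus $\|\rho_n\|_{\delta_n}^2\le2C(\delta_n)+2\pi\delta_n\le AC(\delta_n)$ by (6.2). Lemma 6.2 with $s_n=\sigma_n$ completes the proof. ∎

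### 6.3. Arbitrary estimators

For a Borel set $S\subset[0,\pi]$, let $\Gamma_S$ be the $n\times n$ matrix with entries $\int_S\cos((s-t)\omega)\,\mu(d\omega)$. Put $\Gamma=\Gamma_{[0,\pi]}$ and $M_S=\Gamma^{-1/2}\Gamma_S\Gamma^{-1/2}$. The trace of $M_S$ measures how many degrees of freedom the sample has in the band $S$.

**Lemma 6.3.** *Under Assumption 4, $\Gamma$ is invertible. Uniformly over intervals $S$ and $n\geq 2$, we have $\operatorname{tr}M_S\le A$ if $|S|\le n^{-2}$, and $\operatorname{tr}M_S\le A\log n$ if $|S|\le1/n$.*

*Proof.* Let $z\in\mathbb R^n$ be a unit vector and $q(\omega)=\sum_tz_te^{it\omega}$. The maximum of $|q|$ is at least $1$ and is attained in $[0,\pi]$. By Bernstein's inequality, $|q|\ge1/2$ on a subinterval of $[0,\pi]$ of length $1/(2n)$. Therefore
$$z'\Gamma z=\int|q|^2d\mu\ge cn^{-\kappa}.$$

Let $x(\omega)=(\cos t\omega)_{t\le n}$ and $y(\omega)=(\sin t\omega)_{t\le n}$, so that $\Gamma_S=\int_S(xx'+yy')\,d\mu$. Suppose $|S|\le r$. Take Taylor polynomials of degree $k-1$ at a point of $S$. For all $\omega\in S$, both $x(\omega)$ and $y(\omega)$ then lie within $\sqrt n\,(nr)^k/k!$ of a fixed subspace $\mathcal V$ of dimension at most $2k$.

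Let $\Pi$ be the orthogonal projection onto $\Gamma^{-1/2}\mathcal V$. Since $0\le M_S\le\mathrm{Id}$,
$$\operatorname{tr}M_S=\operatorname{tr}(\Pi M_S)+\operatorname{tr}((\mathrm{Id}-\Pi)M_S)\le2k+An^{\kappa+1}\Big\{\frac{(nr)^k}{k!}\Big\}^2.$$
Take $k=\lceil\kappa\rceil+1$ when $r=n^{-2}$, and $k=\lceil\log n\rceil$ when $r=1/n$. ∎

*Proof of Theorem 4.1.* Choose $\tau_n$ by Lemma 6.1, and choose an infinite set $\mathcal N$ along which $\xi_n=C(\delta_n)\tau_n^{-2\gamma}\to0$. Let $r_n=n^{-2}$ or $r_n=1/n$ accordingly. Let $\Delta_n\ge1$ be the corresponding trace bound from Lemma 6.3. Then $C(r_n)/\Delta_n\ge c\tau_n^2$. Put $\eta_n=\xi_n^{1/4}$ and $s_n=\eta_n\tau_n$. Along $\mathcal N$, both $\eta_n$ and $C(\delta_n)s_n^{-2\gamma}=\xi_n^{1-\gamma/2}$ tend to zero.

Fix $p\in\mathcal L$. Set $h_n=0$ for $n\notin\mathcal N$. For $n\in\mathcal N$, partition $[0,\pi]$ by the $r_n$-cells and split the cell containing $\lambda_p$ at that point. Splitting reduces the sum of squared masses by a factor of at most two. By (6.1), the pieces $S$ on one of the two sides of $\lambda_p$ satisfy
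$$v^2:=\sum_S\mu(S)^2\ge C(r_n)/12.$$
On each piece on that side, let $h_n$ take the value
$$h_S=\frac{\eta_n\,\mu(S)}{v\sqrt{\Delta_n}},$$
and let $h_n=0$ elsewhere. Then $0\le h_n\le\eta_n$. Put $\nu_n=(1+h_n)\mu$.

Under $\nu_n$, the noise has covariance matrix $\Gamma^{1/2}(\mathrm{Id}+M)\Gamma^{1/2}$ with $M=\sum_Sh_SM_S\ge0$. We have $\operatorname{tr}(M_SM_T)\ge0$, $\sum_TM_T\le\mathrm{Id}$ and $2h_Sh_T\le h_S^2+h_T^2$. Hence
$$\operatorname{tr}M^2\le\sum_Sh_S^2\operatorname{tr}\Big(M_S\sum_TM_T\Big)\le\Delta_n\sum_Sh_S^2=\eta_n^2.$$
The Kullback–Leibler divergence of the perturbed noise law from the original one is
$$\tfrac12\{\operatorname{tr}M-\log\det(\mathrm{Id}+M)\}\le\tfrac14\operatorname{tr}M^2\le\tfrac14\eta_n^2.$$
Adding the independent sinusoids cannot increase it. By Pinsker's inequality, $\nu_n$ is a local alternative.

The added mass is $w_n=\int h_n\,d\mu=\eta_nv/\sqrt{\Delta_n}\ge cs_n$. It lies on one side of $\lambda_p$, so $F_{\nu_n}(\lambda_p)-pF_{\nu_n}(\pi)$ equals $(1-p)w_n$ or $-pw_n$.

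Suppose that (4.1) fails, so that $|\lambda_p(\nu_n)-\lambda_p|\le K\delta_n$ for some $K$ and all large $n$. Then $\lambda_p(\nu_n)$ is eventually not one of the $\omega_j$, and $F_{\nu_n}-pF_{\nu_n}(\pi)$ vanishes there. For large $n\in\mathcal N$, it follows that
$$\min(p,1-p)\,w_n\le2\mu[\lambda_p-K\delta_n,\lambda_p+K\delta_n].$$
By Lemma 6.2 with $\rho_n=\mu$, such levels form an $\mathcal H^d$-null set.

If (4.1) holds, the two quantiles differ by more than $2K\delta_n$ for infinitely many $n$. For these $n$, no value of $T_n$ is within $K\delta_n$ of both. The two error probabilities therefore sum to at least one minus the total variation distance. This proves (4.2). ∎

### 6.4. The constructions

Put $m(x,r)=\min\{\mu[x-r,x],\mu[x,x+r]\}$. We first give a sufficient condition for a rate.

**Lemma 6.4.** *Let $J=0$ and $p\in(0,1)$. Suppose that $r_n\to0$ and $m(\lambda_p,r_n)/\sigma_n\to\infty$ along a sequence of sample sizes. Along that sequence, for every local alternative,*
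$$P_{\nu_n}(|\hat\lambda_p-\lambda_p|\le r_n)\to1,\qquad\text{and}\qquad|\lambda_p(\nu_n)-\lambda_p|\le r_n\ \text{ eventually}.$$

*Proof.* We claim that for every atomless spectral measure $\nu$ and every $x\in[0,\pi]$, the raw periodogram satisfies
$$E_\nu\{\hat F_n(x)-F_\nu(x)\}^2\le A\|\nu\|_{1/n}^2, \tag{6.10}$$
with an absolute constant $A$.

Let $g=\mathbb 1_{[-x,x]}$, and let $z_k$ be the $\nu$-mass of the $k$th $(1/n)$-cell. We have $|D_n(u)|\le An/\{1+n\operatorname{dist}(u,0)\}$. Every $\omega$ is at distance at least $\operatorname{dist}(u,v)/2$ from one of $u$ and $v$. Thus
$$|D_n(u-\omega)D_n(v-\omega)|\le\frac{An^2}{\{1+n\operatorname{dist}(u,v)\}^{3/4}}\sum_{w\in\{u,v\}}\{1+n\operatorname{dist}(w,\omega)\}^{-5/4}.$$
Integration gives $|B_g(u,v)|\le A\{1+n\operatorname{dist}(u,v)\}^{-3/4}$. By (6.7),
$$\operatorname{Var}\hat F_n(x)\le A\sum_{k,l}\frac{z_kz_l}{(1+|k-l|)^{3/2}}\le A\sum_kz_k^2.$$
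The tail bound for the Fejér kernel gives $|(\Phi_n*g-g)(u)|\le A/(1+n\,\big||u|-x\big|)$. If $x$ lies in cell $k_0$, the absolute bias is therefore at most
$$A\sum_k\frac{z_k}{1+|k-k_0|}\le A\Big(\sum_kz_k^2\Big)^{1/2}.$$
This proves (6.10).

Put $\hat G_n=\hat F_n-p\hat F_n(\pi)$ and $G_\nu=F_\nu-pF_\nu(\pi)$. By hypothesis, $G_\mu(\lambda_p\pm r_n)/\sigma_n\to\pm\infty$. By (6.10), $\hat G_n(\lambda_p\pm r_n)/\sigma_n\to\pm\infty$ in probability under $\mu$, and hence under $\nu_n$. This gives the first conclusion.

Eventually $\nu_n\le2\mu$, so (6.10) also shows that $(\hat G_n-G_{\nu_n})(\lambda_p\pm r_n)=O_P(\sigma_n)$ under $\nu_n$. Therefore $G_{\nu_n}(\lambda_p-r_n)<0<G_{\nu_n}(\lambda_p+r_n)$ for large $n$, which gives the second conclusion. ∎

Call $N$ a *digit count* if $N(0)=0$ and the increments $N(k)-N(k-1)$ lie in $\{0,1\}$ and take each value infinitely often. For independent fair bits $\varepsilon_k$, let $\zeta$ be the law of
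$$\sum_{k\ge1}\{N(k)-N(k-1)\}\,\varepsilon_k2^{-k},$$
and let $\mathcal K\subset[0,1)$ be its compact support. Every $2^{-k}$-cell that meets $\mathcal K$ has $\zeta$-mass $2^{-N(k)}$. In particular, $\zeta$ has no atoms. By (6.1), every translate $\zeta_s$ of $\zeta$ by $s$ satisfies
$$\|\zeta_s\|_{2^{-j}}^2\le3\cdot2^{-N(j)}. \tag{6.11}$$

**Lemma 6.5.** *For every digit count $N$ there is a measure $\mu$ satisfying Assumptions 1 and 4 with the following properties.*

*(i) $\sigma_n\le A2^{-N(j)/2}$ for $2^{j-1}<n\le2^j$.*

*(ii) For each sequence $l_1<l_2<\cdots$ of positive integers and almost every $p$, there is $c_p>0$ such that $m(\lambda_p,2^{-l_i})\ge c_p\,i^{-2}2^{-N(l_i)}$ for large $i$.*

*Proof.* Let $\mu$ be the restriction to $[0,\pi]$ of
$$\sum_{l\ge0}4^{-l}\sum_{0\le k<\pi2^l}\zeta_{k2^{-l}}.$$
The weights are summable, so $\mu$ is finite and atomless. Property (i) follows from (6.11), the triangle inequality and (6.1). An interval $I\subset[0,\pi]$ contains a $2^{-l}$-cell with $l\ge0$ and $2^{-l}\ge|I|/8$. Hence $\mu(I)\ge4^{-l}2^{-N(l)}\ge(|I|/8)^3$, which is Assumption 4.

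For (ii), consider a $2^{-l_i}$-cell of positive $\zeta$-mass. The points that have less than a fraction $i^{-2}$ of this mass on one of their two sides carry at most a fraction $2i^{-2}$ of it. By the Borel–Cantelli lemma, for $\zeta$-almost every $x$ and all large $i$, both $\zeta[x-2^{-l_i},x]$ and $\zeta[x,x+2^{-l_i}]$ are at least $i^{-2}2^{-N(l_i)}$. Applying this to each translate gives the required bound on $m(x,2^{-l_i})$ for $\mu$-almost every $x$. Finally, $p\mapsto\lambda_p$ maps Lebesgue measure to $\mu/\mu[0,\pi]$. ∎

Convergence of (2.2) is used in the choice of the digit count. Put $\psi(j)=\log_2b_{2^j}$ and $k_j=\lceil\gamma j+\psi(j)\rceil$. Then
$$2^{-k_j}\le\delta_n\qquad(2^{j-1}<n\le2^j). \tag{6.12}$$

**Lemma 6.6.** *Suppose that (2.2) converges, and let $\theta=d/8$. There is a digit count $N$ such that*
$$\tfrac12\theta(j-k)-A\le N(j)-N(k)\le2\theta(j-k)+A\qquad(0\le k\le j), \tag{6.13}$$
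*and, for large $j$,*
$$k_j\le j,\qquad \gamma N(j)-N(k_j)\ge\sqrt j. \tag{6.14}$$

*Proof.* The sequence $\chi(j)=\psi(j)+2\sqrt j$ is nondecreasing. Grouping (2.2) into dyadic blocks shows that $\sum\chi(j)/j^2<\infty$. Consequently $\chi(j)=o(j)$. Define
$$a(k)=\theta-\frac1{\gamma(1-\bar\gamma)}\sum_{i>k}\frac{\chi(2i)}{i^2}.$$
Then $a(k)\uparrow\theta$ and $ka(k)-(k-1)a(k-1)\to\theta$. For a sufficiently large $k_*$, put $N(k)=\lfloor ka(k)\rfloor$ when $k\ge k_*$, and $N(k)=\min\{k,N(k_*)\}$ when $k<k_*$. This is a digit count satisfying (6.13).

For large $j$ we have $j/2\le k_j\le\bar\gamma j$, and hence
$$a(j)-a(k_j)=\frac1{\gamma(1-\bar\gamma)}\sum_{k_j<i\le j}\frac{\chi(2i)}{i^2}\ge\frac{\chi(j)}{\gamma j}.$$
Therefore
$$\gamma ja(j)-k_ja(k_j)=\gamma j\{a(j)-a(k_j)\}-(k_j-\gamma j)a(k_j)\ge\chi(j)-\psi(j)-1=2\sqrt j-1.$$
Taking integer parts costs at most $1$, and (6.14) follows. ∎

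*Proof of Theorems 3.2 and 4.2.* Take $N$ from Lemma 6.6, and let $2^{j-1}<n\le2^j$. By Lemma 6.4, it suffices to construct $\mu$ and $E$ with the stated properties such that $m(\lambda_p,\delta_n)/\sigma_n\to\infty$ for every $p\in E$.

*Case $\gamma=1/2$.* Use Lemma 6.5 with $l_i=i$. By (6.12) and (6.14), for almost every $p$ and large $n$,
$$\frac{m(\lambda_p,\delta_n)}{\sigma_n}\ge c_p\,k_j^{-2}\,2^{N(j)/2-N(k_j)}\ge c_p\,j^{-2}2^{\sqrt j}\to\infty.$$

*Case $\gamma>1/2$.* Now $d<1$. Translate $\zeta$ and $\mathcal K$ by $1$, so that $\mathcal K\subset[1,2)$. Let $U_k$ be the uniform distribution on $[-2^{-k},2^{-k}]$, and define
$$\mu=\operatorname{Leb}|_{[0,\pi]}+\sum_{k\ge0}w_k\,\zeta*U_k,\qquad w_k=2^{-N(k)(1/d-1)}.$$
By (6.13), $\sum_{k\ge j}w_k\le Aw_j$. Thus $\mu$ is a finite measure on $[0,\pi]$ with a density that is at least $1$, and Assumptions 1 and 4 hold.

We first bound $\sigma_n$. For $k\ge j$, (6.11) and convexity give $\|\zeta*U_k\|_{2^{-j}}\le A2^{-N(j)/2}$. For $k<j$, the probability measure $\zeta*U_k$ has density at most $3\cdot2^{k-1-N(k)}$, so $\|\zeta*U_k\|_{2^{-j}}^2\le A2^{k-j-N(k)}$. Since $1/d-1/2=\gamma/d$, we obtain
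$$\sigma_n\le A\Big\{2^{-j/2}+2^{-\gamma N(j)/d}+\sum_{k<j}2^{-\gamma N(k)/d-(j-k)/2}\Big\}\le A2^{-\gamma N(j)/d}. \tag{6.15}$$
The last step uses (6.13) and $2\theta\gamma/d<1/4$.

Next let $x\in\mathcal K$. The $2^{-k-1}$-cell containing $x$ has $\zeta$-mass at least $2^{-N(k)-1}$. Hence $\zeta*U_k$ has density at least $2^{k-2-N(k)}$ on $[x-2^{-k-1},x+2^{-k-1}]$, and
$$m(x,2^{-k-1})\ge\tfrac18\,2^{-N(k)/d}\qquad(x\in\mathcal K,\ k\ge0). \tag{6.16}$$
Put $E=F(\mathcal K)/F(\pi)$. As $F$ is continuous and strictly increasing, $\lambda_p\in\mathcal K$ for $p\in E$. By (6.12) and (6.14)–(6.16),
$$m(\lambda_p,\delta_n)/\sigma_n\ge c\,2^{\{\gamma N(j)-N(k_j)\}/d}\to\infty.$$

It remains to show that $\mathcal H^d(E)>0$. Let $x<y$ belong to $\mathcal K$, and choose $k\geq0$ with $2^{-k-1}\le y-x<2^{-k}$. The interval $[x,y]$ meets at most two $2^{-k}$-cells, so (6.16) gives
$$\zeta[x,y]\le2\cdot2^{-N(k)}\le2\,[8\{F(y)-F(x)\}]^d.$$
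The image of $\zeta$ under $F/F(\pi)$ is thus a probability measure on $E$ that gives mass at most $A|I|^d$ to every interval $I$. By the mass distribution principle [4, Chapter 4], $\mathcal H^d(E)\ge1/A$. ∎

*Proof of Corollary 3.3.* For $1/2\le\gamma_0<\gamma$, apply Theorem 3.1 with exponent $\gamma_0$ and $b_n=n^{\gamma-\gamma_0}$. The set in question is $\mathcal H^{2-2\gamma_0}$-null. Letting $\gamma_0\uparrow\gamma$ gives the upper bound. Theorem 3.2 with $b_n=1$ gives equality. ∎

*Proof of Theorem 3.4.* We choose integers $0=j_0<l_1<j_1<l_2<\cdots$ and let $N$ increase exactly at the indices in the intervals $(l_i,j_i]$. Given $j_{i-1}$, put $q_i=2N(j_{i-1})+2i$. Choose $l_i>j_{i-1}$ so large that, with $j_i=l_i+q_i$ and $n_i=2^{j_i}$, we have $e_{n_i}\ge2^{q_i}$. Then
$$2^{-l_i}\le e_{n_i}/n_i,\qquad N(j_i)/2-N(l_i)\ge i.$$
For the measure of Lemma 6.5 and almost every $p$, it follows that
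$$m(\lambda_p,2^{-l_i})/\sigma_{n_i}\ge c_p\,i^{-2}2^i\to\infty.$$
Lemma 6.4, applied along $n_i$, gives the result. ∎
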